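\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bsc}{{\rm bsc}}
\newcommand{\bec}{{\rm bec}}
\newcommand{\aec}{{\rm aec}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\Esc}{E_{\rm sc}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\od}{od}

\title{Extremes of Error Exponents for Binary-Input Channels without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the range of Gallager's function $E_0(\rho)$, with optimized input distribution, over all binary-input discrete memoryless channels of a given capacity $0<C<1$. For every $\rho>-1$, the minimum is attained by the binary symmetric channel and the maximum by an erasure channel whose two erasure probabilities may differ. The ordinary binary erasure channel attains the maximum if and only if $\rho\le\rho^*\approx2.654$ or $C$ is at least an explicit threshold $C^*(\rho)$. For fixed $C$ and large $\rho$, the Z-channel attains it. As a consequence, the extremes of the random coding exponent, the strong converse exponent and the dispersion known for symmetric binary-input channels remain valid without symmetry.
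\end{abstract}

\section{Introduction}

Two channels of equal capacity may have very different error exponents. Guill\'en i F\`abregas, Land and Martinez \cite{glm} determined how large the difference can be for binary-input symmetric channels: at fixed capacity, Gallager's $E_0$ function is smallest for the binary symmetric channel (BSC) and largest for the binary erasure channel (BEC). Ramezani \cite{ramezani} obtained extremal properties of these two channels from the theory of Chebyshev systems.

Later work has mostly kept the input equiprobable or the channel symmetric. Alsan \cite{alsan} compared the values of $E_0$ at two arguments for binary-input channels with equiprobable inputs. Sakai and Iwata \cite{si1,si2} treated larger alphabets, again with equiprobable inputs, and Hirche \cite{hirche} ordered symmetric channels of equal R\'enyi capacity. The capacity and the exponents of an asymmetric channel, however, involve an optimization over the input distribution, and the optimizer changes with the argument of $E_0$. The closest result in this setting is due to Kesal \cite{kesal}, who extended to all binary-input channels the bounds of \cite{glm} between the capacity and the Bhattacharyya parameter. This corresponds to $E_0(1)$, for which equiprobable inputs are always optimal.

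Throughout the paper, a \emph{channel} is a memoryless channel $W(y|x)$ with input alphabet $\{0,1\}$ and finite output alphabet. We write $\log$ for the logarithm in base 2, $\ell\triangleq\ln2$ and $\bar x\triangleq1-x$. For $\rho>-1$ we set $\beta\triangleq1+\rho$ and $\alpha\triangleq1/\beta$. If the input $0$ has probability $p$, let
\begin{equation}
F(\rho,p)\triangleq\sum_y\bigl(p\,W(y|0)^\alpha+\bar p\,W(y|1)^\alpha\bigr)^\beta .
\end{equation}
The random coding \cite{gallager}, sphere-packing \cite{sgb} and strong converse \cite{arimoto} exponents are determined by
\begin{equation}
E_0(\rho)\triangleq-\log F(\rho),\qquad
F(\rho)\triangleq\begin{cases}\min_pF(\rho,p),&\rho\ge0,\\ \max_pF(\rho,p),&-1<\rho<0.\end{cases}
\end{equation}
For symmetric channels $p=\frac12$ is optimal, and these are the functions studied in \cite{glm}.

In this paper, we determine the possible values of $F(\rho)$ over all channels of Shannon capacity $C$, for every $\rho>-1$. The BSC bound of \cite{glm} always survives the removal of symmetry. The BEC bound does not, and we find exactly when it fails and which channels take the place of the BEC.

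\section{Feasible Pairs $\bigl(C,F(\rho)\bigr)$ for Binary-Input Channels}

The BEC and the BSC of capacity $C$ have
\begin{equation}
F^\bec(\rho;C)=1-(1-2^{-\rho})C,\qquad
F^\bsc(\rho;C)=2^{-\rho}\bigl(\epsilon_C^{\alpha}+(1-\epsilon_C)^{\alpha}\bigr)^\beta,
\end{equation}
where $\epsilon_C\le\frac12$ has binary entropy $1-C$. An \emph{asymmetric erasure channel} (AEC) with parameters $(a,b)\in[0,1]^2$ erases the input $0$ with probability $a$, erases the input $1$ with probability $b$, and otherwise reproduces its input. It is a BEC if $a=b$ and a Z-channel if $a=1$. We define
\begin{equation}\label{eq:Faec}
F^\aec(\rho;C)\triangleq\min\bigl\{F(\rho):W\text{ is an AEC of capacity }C\bigr\}.
\end{equation}
For $0<C<1$, these AECs form a compact arc in the $(a,b)$ plane, which passes through the BEC and ends at the Z-channel and its mirror image (Appendix \ref{app:threshold}). Thus \eqref{eq:Faec} is a minimum over a single channel parameter.

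To state when the BEC attains it, let
\begin{equation}
\lambda\triangleq\frac{2^\rho-1}{\rho}=\ell\int_0^12^{\rho\tau}d\tau,\qquad
J_\rho(\varepsilon)\triangleq\frac{(\lambda-1)(\varepsilon\lambda-1)}{\beta\lambda},
\end{equation}
with $\lambda=\ell$ at $\rho=0$. Since $\lambda$ is increasing and convex in $\rho$ and equals $1$ at $\rho=1$, the product
$J_\rho(1)=(1-\frac1\lambda)\frac{\lambda-1}{\rho-1}\frac{\rho-1}{\rho+1}$
increases from $0$ to $\infty$ on $\rho>1$. There is therefore a unique $\rho^*>1$ with $J_{\rho^*}(1)=J_0(1)$. It is the root of
\begin{equation}
\frac{(2^\rho-1-\rho)^2}{\rho(1+\rho)(2^\rho-1)}=\frac{(1-\ln2)^2}{\ln2}
\end{equation}
in $(2.65,2.66)$. For $\rho\ge\rho^*$, the inequality $J_\rho(1-C)\le J_0(1-C)$ is equivalent to $C\ge C^*(\rho)$, where
\begin{equation}
C^*(\rho)\triangleq\frac{J_\rho(1)-J_0(1)}{(\lambda-1)/\beta+1-\ln 2}.
\end{equation}
For example, $C^*(\rho^*)=0$, $C^*(3)\approx0.085$, $C^*(5)\approx0.504$ and $C^*(10)\approx0.944$.

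\begin{theorem}\label{th:main}
Let $\rho>-1$ and $0<C<1$.
\begin{enumerate}
\item Every channel of capacity $C$ satisfies
\begin{equation}\label{eq:main}
F^\aec(\rho;C)\le F(\rho)\le F^\bsc(\rho;C).
\end{equation}
Every value in this interval is attained by a channel of capacity $C$ with at most three outputs.
\item We have $F^\aec(\rho;C)=F^\bec(\rho;C)$ if $\rho\le\rho^*$, or if $\rho>\rho^*$ and $C\ge C^*(\rho)$. In the remaining case, $F^\aec(\rho;C)<F^\bec(\rho;C)$.
\item For fixed $C$ and all sufficiently large $\rho$, the Z-channel attains $F^\aec(\rho;C)$.
\end{enumerate}
\end{theorem}

For $\rho\le\rho^*$, the feasible region is thus the one found in \cite[Thm.~1]{glm} for symmetric channels. For $\rho>\rho^*$ it is strictly larger. It is then also nonconvex, since the segment from a feasible point below the BEC line to the point $(1,2^{-\rho})$ lies below that line for $C^*(\rho)\le C<1$.

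\subsection{Proof of Theorem \ref{th:main}}

An asymmetric channel is not a mixture of BSCs, so the method of \cite{glm} is not available. We first reduce the problem to two families of channels with two parameters each. Within each family, we then compare the slopes of the level curves of $C$ and $F(\rho)$.

It is convenient to normalize $F$ as
\begin{equation}
I_\rho(p)\triangleq\frac{1-F(\rho,p)}{1-2^{-\rho}},\qquad K_\rho(W)\triangleq\max_pI_\rho(p).
\end{equation}
Quantities at $\rho=0$ are defined by continuity, so $I_0(p)$ is the mutual information and $K_0=C$. The function $I_\rho$ is concave and vanishes at $p=0,1$. For either sign of $\rho$,
\begin{equation}\label{eq:FK}
F(\rho)=1-(1-2^{-\rho})K_\rho ,
\end{equation}
and a BEC has $K_\rho=C$ for all $\rho$. We also define, for $\mu,\nu\ge0$,
\begin{equation}
\eta_\rho(p)\triangleq\frac{p-p^\beta}{1-2^{-\rho}},\qquad
S_\rho(\mu,\nu)\triangleq\max_p\ \bigl\{\mu\,\eta_\rho(p)+\nu\,\eta_\rho(\bar p)\bigr\}.
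\end{equation}
The function $\eta_\rho$ is strictly concave, with maximum at $p_*\triangleq\beta^{-1/\rho}$. As $\tau\to0$, the AEC with parameters $(1-\tau\mu,1-\tau\nu)$ has
\begin{equation}\label{eq:noisy}
K_\rho=\tau S_\rho(\mu,\nu)+O(\tau^2).
\end{equation}

We call $(\rho_1,\rho_2)$ \emph{admissible} if $-1<\rho_1<\rho_2$ and $\rho_1\rho_2\le1$. This forces $\rho_1<1$. The next four lemmas are proved in Appendices \ref{app:reduction}--\ref{app:threshold}.

\begin{lemma}\label{lem:reduction}
Let $(\rho_1,\rho_2)$ be admissible and $0<K_{\rho_1}(W)<1$.
\begin{enumerate}
\item There are a two-output channel $W_-$ and an AEC $W_+$ such that $K_{\rho_1}(W_\pm)=K_{\rho_1}(W)$ and
$K_{\rho_2}(W_-)\le K_{\rho_2}(W)\le K_{\rho_2}(W_+)$.
\item If $S_{\rho_2}\le S_{\rho_1}$ for all $\mu,\nu\ge0$, then $K_{\rho_2}(W)\le K_{\rho_1}(W)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:bsc}
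Let $(\rho_1,\rho_2)$ be admissible. Among two-output channels with a given $K_{\rho_1}\in(0,1)$, the BSC minimizes $K_{\rho_2}$.
\end{lemma}

\begin{lemma}\label{lem:S}
For fixed $\mu,\nu\ge0$, the function $\rho\mapsto S_\rho(\mu,\nu)$ is non-increasing on $(-1,1]$ and non-decreasing on $[1,\infty)$.
\end{lemma}

\begin{lemma}\label{lem:threshold}
Let $\rho\ge2.6$ and $0<C<1$. If $J_\rho(1-C)\le J_0(1-C)$, then every AEC of capacity $C$ other than the BEC has $K_\rho<C$. Otherwise, some AEC of capacity $C$ has $K_\rho>C$.
\end{lemma}

We begin with the upper bound in \eqref{eq:main}. For $\rho>0$, it follows from \eqref{eq:FK} and Lemmas \ref{lem:reduction} and \ref{lem:bsc} applied to the pair $(0,\rho)$. For $\rho<0$, we apply the same lemmas to $(\rho,0)$. They show that the BSC with the same $K_\rho$ as $W$ has capacity at most $C$. As $K_\rho$ increases with the capacity along the family of BSCs, $K_\rho(W)$ is at most that of the BSC of capacity $C$. This is the required bound, since $1-2^{-\rho}<0$. The case $\rho=0$ is trivial.

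We turn to the lower bound. For $\rho>0$, the first part of Lemma \ref{lem:reduction} gives $F(\rho)\ge F^\aec(\rho;C)$. For $\rho<0$, Lemma \ref{lem:S} gives $S_0\le S_\rho$, so the second part of Lemma \ref{lem:reduction} gives $C\le K_\rho$. Hence every channel has $F(\rho)\ge F^\bec(\rho;C)$, and $F^\aec=F^\bec$ in this range.

For $\rho\ge\rho^*$, statement 2) is Lemma \ref{lem:threshold}. In particular, all AECs satisfy $K_{\rho^*}\le K_0$, and \eqref{eq:noisy} yields $S_{\rho^*}\le S_0$. For $0<\rho<\rho^*$, Lemma \ref{lem:S} now gives $S_\rho\le\max\{S_0,S_{\rho^*}\}=S_0$. Therefore $K_\rho\le C$ by Lemma \ref{lem:reduction}, which completes the proof of 2).

Finally, $F(\rho)$ is continuous in the channel. As in \cite{glm}, BSCs followed by erasures connect the BSC to the BEC at constant capacity. The arc of AECs connects the BEC to the minimizer in \eqref{eq:Faec}. All values in \eqref{eq:main} are thus attained with at most three outputs. Statement 3) is proved in Appendix \ref{app:Z}.

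\subsection{Applications}

The lemmas also allow us to fix $E_0$ at one argument in place of the capacity.

\begin{theorem}\label{th:two}
Let $-1<\rho_1<\rho_2$ with $\rho_1\rho_2\le1$. Let a channel $W$, a BSC and a BEC have the same value of $K_{\rho_1}\in(0,1)$. Then $K_{\rho_2}(W)\ge K_{\rho_2}({\rm BSC})$. If also $\rho_2\le1$, then $K_{\rho_2}(W)\le K_{\rho_2}({\rm BEC})$.
\end{theorem}
\begin{IEEEproof}
The first claim follows from Lemmas \ref{lem:reduction} and \ref{lem:bsc}, and the second from Lemmas \ref{lem:reduction} and \ref{lem:S}.
\end{IEEEproof}

In the rest of this section, $W$ is any channel of capacity $0<C<1$.

\paragraph*{Random coding exponent}
The exponent $\Er(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}$ involves only arguments below $\rho^*$. At every rate, therefore,
\begin{equation}
\Er^\bsc(R;C)\le\Er(R)\le\Er^\bec(R;C).
\end{equation}

\paragraph*{Strong converse exponent}
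In the same way, $\Esc(R)=\sup_{-1<\rho\le0}\{E_0(\rho)-\rho R\}$ satisfies $\Esc^\bsc(R;C)\le\Esc(R)\le\Esc^\bec(R;C)$.

\paragraph*{List decoding}
With lists of size $L$, the random coding exponent is $\max_{0\le\rho\le L}\{E_0(\rho)-\rho R\}$ \cite{gallager}. The BSC minimizes it for every $L$, and the BEC maximizes it for $L\le2$. For $L\ge3$ and $C<C^*(L)$, some AEC has a strictly larger exponent than the BEC at all sufficiently small rates. For instance, as $C\to0$ the ratio $E_0(3)/C$ tends to $3e\,4^{-4/3}\approx1.284$ for the Z-channel and to $7/(8\ln2)\approx1.262$ for the BEC.

\paragraph*{Sphere-packing exponent}
The BSC minimizes $\sup_{\rho>0}\{E_0(\rho)-\rho R\}$ at every rate. The supremum of this exponent over channels of capacity $C$ equals $\sup_{\rho>0}\{-\log F^\aec(\rho;C)-\rho R\}$.

\paragraph*{Channel dispersion}
The capacity-achieving input is unique, and the dispersion $V$ is the variance $V(p)$ of the information density at that input \cite{ppv}. We have $-\rho^{-1}\log F(\rho,p)=I_0(p)-\frac\ell2V(p)\rho+O(\rho^2)$ and $I_0''<0$. Maximizing over $p$ gives $E_0(\rho)/\rho=C-\frac\ell2V\rho+O(\rho^2)$. Letting $\rho\downarrow0$ in Theorem \ref{th:main}, we obtain the sharp bounds
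\begin{equation}
C(1-C)\le V\le\epsilon_C(1-\epsilon_C)\log^2\frac{1-\epsilon_C}{\epsilon_C}.
\end{equation}

\paragraph*{Connection with Alsan \cite{alsan} and Kesal \cite{kesal}}
The case $\rho=1$ of Theorem \ref{th:main} is Kesal's result. For $\rho>1$, the BSC bound can also be obtained by combining his result with \cite[Thm.~1]{alsan}. That argument gives neither the BSC bound for $\rho<1$ nor the opposite extreme for $\rho\ne1$. Theorem \ref{th:two} is a counterpart, for optimized inputs, of the comparisons proved in \cite{alsan,si2} for equiprobable inputs.

\appendices

\section{Proof of Lemma \ref{lem:reduction}}\label{app:reduction}

We use Blackwell's description of a channel by a measure \cite{blackwell} and the Markov--Krein argument for Chebyshev systems \cite{ks}. Such systems were applied to error exponents in \cite{ramezani}. Here the optimality of the input distribution is imposed as one of the moment constraints.

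Give the point $z=W(y|0)/(W(y|0)+W(y|1))$ the mass $W(y|0)+W(y|1)$. Up to merging outputs with equal $z$, channels correspond to finitely supported measures $\omega$ on $[0,1]$ with $\int z\,d\omega=\int\bar z\,d\omega=1$. We have $I_\rho(p)=\int f_{\rho,p}\,d\omega$, where
\begin{equation}
f_{\rho,p}(z)=\frac{pz+\bar p\bar z-(pz^\alpha+\bar p\bar z^\alpha)^\beta}{1-2^{-\rho}},\qquad
f_{\rho,p}''(z)=\frac{1-\alpha}{1-2^{-\rho}}\,p\bar p\,(z\bar z)^{\alpha-2}(pz^\alpha+\bar p\bar z^\alpha)^{\rho-1}.
\end{equation}
Note that $f_{\rho,p}(\frac12)=f'_{\rho,p}(\frac12)=0$, and that $f''_{\rho,p}>0$ for $0<p<1$.

Fix $p_1,p_2\in(0,1)$ and put $f_i=f_{\rho_i,p_i}$. The variable $w=p_1z^{\alpha_1}/(p_1z^{\alpha_1}+\bar p_1\bar z^{\alpha_1})$ increases from $0$ to $1$ with $z$. We claim that \emph{the ratio $\mathcal R=f_2''/f_1''$ is strictly convex in $w$.} The ratio is homogeneous of degree zero in $(z,\bar z)$, so we may replace this pair by $((w/p_1)^{\beta_1},(\bar w/\bar p_1)^{\beta_1})$. This gives
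\begin{equation}
\mathcal R=c\,(w\bar w)^{\kappa-1}(w^\kappa+c'\bar w^\kappa)^{\rho_2-1},\qquad\kappa=\beta_1/\beta_2\in(0,1),
\end{equation}
with constants $c,c'>0$. Let $D=w^{-2}+\bar w^{-2}$. The function $\ln(w^\kappa+c'\bar w^\kappa)$ is concave. Its second derivative exceeds $-\kappa D$, because $(\ln(e^{g}+e^{h}))''$ is at least a convex combination of $g''$ and $h''$. Hence $(\ln\mathcal R)''\ge(1-\kappa)D>0$ if $\rho_2\le1$, and $(\ln\mathcal R)''>(1-\kappa\rho_2)D$ if $\rho_2>1$. Since $\kappa\rho_2\le1$ is equivalent to $\rho_1\rho_2\le1$, the claim follows.

\emph{Part 1).} Let $p_1$ maximize $I_{\rho_1}$ for $W$. Let $\mathcal U$ be the span of the continuous functions $1$, $z$, $f_1$ and $\partial f_1/\partial p_1$. We have
\begin{equation}
p_1\bar p_1\frac{\partial f_1''}{\partial p_1}=f_1''\cdot\bigl(\bar p_1-p_1+(\rho_1-1)(w-p_1)\bigr)
\end{equation}
and $\rho_1\ne1$. Thus $\mathcal U$ has dimension four, and $U''/f_1''$ is affine in $w$ for each $U\in\mathcal U$. By Rolle's theorem, a nonzero $U$ has at most three zeros in $[0,1]$, even when interior double zeros are counted twice. The four functions therefore form a Chebyshev system.

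We use the following result on such a system \cite[Ch.~II, \S\S2--3]{ks}. Count interior points with weight $1$ and endpoints with weight $\frac12$. If the support of a positive measure $\omega$ has total weight at least $2$, then there are positive measures $\omega_-$ and $\omega_+$ with the same four integrals as $\omega$, such that $\omega_-$ is supported on two interior points and $\omega_+$ on both endpoints and one interior point.

If the weight is less than $2$, then $W$ is equivalent both to a two-output channel and to an AEC, and there is nothing to prove. Otherwise, $\omega_-$ defines a two-output channel $W_-$ and $\omega_+$ an AEC $W_+$. Their concave functions $I_{\rho_1}$ have the same value at $p_1$ as that of $W$, and zero derivative there. Hence $K_{\rho_1}(W_\pm)=K_{\rho_1}(W)$.

Take any $p_2\in(0,1)$. By the bound on zeros, we can choose $U\in\mathcal U$ so that $\Delta=f_2-U$ has double zeros at both atoms of $\omega_-$. Then $\Delta''$ has two zeros strictly between the atoms. Since $\Delta''/f_1''$ is strictly convex in $w$, the function $\Delta$ is successively convex, concave and convex, with a double zero in each convex piece. It is non-negative on these two pieces, and hence also on the middle one. Therefore
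\begin{equation}
\int f_2\,d\omega\ge\int U\,d\omega=\int U\,d\omega_-=\int f_2\,d\omega_-.
\end{equation}
Next choose $U$ so that $\Delta$ vanishes at $0$ and $1$ and has a double zero at the interior atom of $\omega_+$. Now $\Delta''$ has a zero on each side of this atom, so the atom lies in the concave piece. Thus $\Delta\le0$ on that piece, and hence on the two convex pieces. This gives $\int f_2\,d\omega\le\int f_2\,d\omega_+$. Maximizing over $p_2$ proves part 1).

\emph{Part 2).} Consider the set of points of $\mathbb R^2$ that are coordinatewise at most $(\eta_\rho(p),\eta_\rho(\bar p))$ for some $p$. It is closed and convex, with support function $S_\rho$. So for each $p_2\in(0,1)$, the hypothesis provides $p_1\in(0,1)$ with $\eta_{\rho_2}(p_2)\le\eta_{\rho_1}(p_1)$ and $\eta_{\rho_2}(\bar p_2)\le\eta_{\rho_1}(\bar p_1)$. These inequalities say that $\Delta=f_2-f_1$ is non-positive at $z=1$ and $z=0$.

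Moreover, $\Delta$ has a double zero at $\frac12$ and $\Delta''=(\mathcal R-1)f_1''$. If $\mathcal R\ge1$ at $z=\frac12$, then $\mathcal R>1$ on one whole side of $\frac12$, and $\Delta$ would be positive at the corresponding endpoint. Hence $\frac12$ lies in the interval where $\mathcal R<1$. There $\Delta$ is concave and thus non-positive. On each remaining interval, $\Delta$ is convex with non-positive end values. So $f_2\le f_1$, and $I_{\rho_2}(p_2)\le K_{\rho_1}(W)$ for every $p_2$.

\section{Proof of Lemma \ref{lem:bsc}}\label{app:bsc}

The quantity $K_\rho$ is an increasing function of the R\'enyi capacity $C_\alpha=E_0(\rho)/\rho$. By \cite{csiszar}, $C_\alpha=\min_Q\max_xD_\alpha(W(\cdot|x)\|Q)$, where $D_\alpha$ is the R\'enyi divergence of order $\alpha$. Admissibility gives $\alpha_1>\alpha_2$ and $\alpha_1>\frac12$.

In this appendix, $a$ and $b$ are the probabilities of the first output under the two inputs. By relabeling and continuity, we may assume $0<b<a<1$ and $a+b>1$. The BSCs lie on the line $a+b=1$. Writing $D_\alpha(a\|z)$ for the divergence between Bernoulli laws, we have $C_\alpha=D_\alpha(a\|z)=D_\alpha(b\|z)$ for a unique $z=z_\alpha\in(b,a)$. Let
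\begin{equation}
s_a=\tfrac12\ln\frac{a\bar z}{\bar az},\qquad s_b=\tfrac12\ln\frac{z\bar b}{\bar zb}.
\end{equation}

We first show that \emph{$0<s_b<s_a$ and that the interval $[s_b,s_a]$ grows with $\alpha$.} For $z=z_\alpha$, consider
\begin{equation}
\Phi(\gamma)=z(a/z)^\gamma+\bar z(\bar a/\bar z)^\gamma-z(b/z)^\gamma-\bar z(\bar b/\bar z)^\gamma .
\end{equation}
This sum is not identically zero, because $a\bar a<b\bar b$. It vanishes at $\gamma=0,1,\alpha$, with a double zero at $1$ if $\alpha=1$. By Descartes' rule for exponential sums \cite[Part~V]{ps}, the number of real zeros, with multiplicity, is at most the number of sign changes of the coefficients ordered by their bases. So the four signs alternate and there are no further zeros. The two bases with positive coefficients have the smaller product, so the smallest base has a positive coefficient. Hence $\Phi(\gamma)$ has the sign of $\gamma(\gamma-1)(\alpha-\gamma)$.

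In particular, $0<\Phi(-1)=4z\bar z(\sinh^2s_a-\sinh^2s_b)$, so $s_b<s_a$. Also, for $\gamma>0$ the difference $D_\gamma(a\|z_\alpha)-D_\gamma(b\|z_\alpha)$ has the sign of $\Phi(\gamma)/(\gamma-1)$, which is the sign of $\alpha-\gamma$. Since $D_\gamma(a\|z)-D_\gamma(b\|z)$ decreases in $z\in(b,a)$, the point $z_\alpha$ decreases with $\alpha$. Thus $s_a$ increases and $s_b$ decreases, as claimed.

By the implicit function theorem, $C_\alpha$ is smooth and $\partial_aC_\alpha>0>\partial_bC_\alpha$. Both divergences are constant along a level curve of $C_\alpha$. With $\Sigma(x)=\sinh(x)/x$, differentiating the first gives
\begin{equation}
\frac{dz}{da}=\sqrt{\frac{z\bar z}{a\bar a}}\ \frac{\Sigma((\alpha-1)s_a)}{\Sigma(\alpha s_a)},
\end{equation}
and the second gives the same formula with $b$ in place of $a$. The level curve therefore has slope
\begin{equation}
\frac{db}{da}=\sqrt{\frac{b\bar b}{a\bar a}}\,\exp\left(-\int_{s_b}^{s_a}\frac{\chi(\alpha s)-\chi((\alpha-1)s)}{s}\,ds\right),\qquad\chi(x)\triangleq x\coth x .
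\end{equation}
As $\chi$ is even and strictly convex, the integrand increases strictly with $\alpha$ and is positive for $\alpha>\frac12$. The integration interval also grows with $\alpha$. So at every point with $a+b>1$, the slope for $\alpha_1$ is smaller than the slope for $\alpha_2$. Since $\partial_bC_{\alpha_2}<0$, it follows that $C_{\alpha_2}$ increases with $a+b$ along a level curve of $C_{\alpha_1}$.

It remains to see that the level curve through $(a_0,b_0)$ reaches the line $a+b=1$. For each $\sigma\in[1,a_0+b_0]$, let $a$ run from $\sigma/2$ to $a_0$ on the line $a+b=\sigma$. Then $C_{\alpha_1}$ increases strictly from $0$ to at least $C_{\alpha_1}(a_0,b_0)$. So the level curve meets each such line exactly once, at a point with $0<b<a<1$. This proves the lemma.

\section{Proof of Lemma \ref{lem:S}}\label{app:S}

By continuity, we may assume $\mu,\nu>0$ and $\rho\ne0,1$. We write $\eta=\eta_\rho$. The difference $p_*-\frac12$ has the sign of $\rho-1$. Let $\mathcal I$ be the component of $(0,1)\setminus\{p_*\}$ containing $\frac12$. On $\mathcal I$, the derivative $\eta'$ has the sign of $\rho-1$.

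The maximizer in $S_\rho$ satisfies $\mu\eta'(p)=\nu\eta'(\bar p)$, so both $p$ and $\bar p$ lie in $\mathcal I$. With $\psi=\partial_\rho\eta/\eta'$, we have
\begin{equation}
\partial_\rho S_\rho=\mu\,\eta'(p)\bigl(\psi(p)+\psi(\bar p)\bigr).
\end{equation}
Since $\eta_\rho(\frac12)=\frac12$ for all $\rho$, we have $\psi(\frac12)=0$. It therefore suffices to prove that $\psi$ is convex on $\mathcal I$.

Put $z=\beta p^\rho$, $c=\ell/(2^\rho-1)$ and $\theta=c\rho^2-\ln\beta$. Differentiation gives
\begin{equation}
\psi(p)=-cp+\frac p{\beta\rho}\bigl(g_1(z)+\theta g_2(z)\bigr),\qquad g_1(z)=\frac{z\ln z}{z-1},\quad g_2(z)=\frac z{z-1},
\end{equation}
and hence $\psi''=\frac z{\beta p}(\mathcal Lg_1+\theta\mathcal Lg_2)$, where $\mathcal Lg=\beta g'+\rho zg''=g'+\rho(zg')'$.

The identities $g_1(z)=\int_0^1z(\bar\tau+\tau z)^{-1}d\tau=\frac12\ln z+\chi(\frac12\ln z)$ show that $g_1$ is increasing, concave in $z$ and convex in $\ln z$. So $\mathcal Lg_1\ge0$ for either sign of $\rho$. Next,
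\begin{equation}
\mathcal Lg_2=\frac{\beta\bigl(1-(1-\rho)p^\rho\bigr)}{(z-1)^3}.
\end{equation}
The numerator has the sign of $\rho$. On $\mathcal I$, the quantity $z-1=-(1-2^{-\rho})\eta'$ has the sign of $\rho(1-\rho)$. So $\mathcal Lg_2$ has the sign of $1-\rho$.

Finally, $\partial_\rho\ln\eta(p)=\bigl(B(-\rho\ln p)-B(\rho\ell)\bigr)/\rho$, where $B(x)=x/(e^x-1)$ is decreasing. Thus $\partial_\rho\eta(p)$ has the sign of $p-\frac12$. Since $\partial_\rho\eta(p_*)=-p_*^\beta\theta/(\rho(1-2^{-\rho}))$, the constant $\theta$ has the sign of $1-\rho$ as well. Hence $\psi''\ge0$ on $\mathcal I$.

\section{Proof of Lemma \ref{lem:threshold}}\label{app:threshold}

\subsection{Level curves of AECs}

Let $\varepsilon=1-C$, and for the moment let $\rho>-1$ be arbitrary. Consider an AEC with $0<b\le a\le1$ and $b<1$. We have
\begin{equation}\label{eq:Fab}
F(\rho,p)=\bar a\,p^\beta+\bar b\,\bar p^\beta+M^\beta,\qquad M=pa^\alpha+\bar pb^\alpha .
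\end{equation}
As $I_\rho''<0$, the optimal $p$ depends smoothly on $(\rho,a,b)$. At this $p$, let $w=pa^\alpha/M$. Differentiating \eqref{eq:Fab} gives
\begin{equation}\label{eq:grad}
-a\,\partial_aK_\rho=M^\beta\eta_\rho(w)>0,\qquad-b\,\partial_bK_\rho=M^\beta\eta_\rho(\bar w)>0 .
\end{equation}
By Euler's identity, the optimality of $p$ reads
\begin{equation}\label{eq:opt}
pF-p^\beta=M^\beta(w-w^\beta),\qquad\bar pF-\bar p^\beta=M^\beta(\bar w-\bar w^\beta),
\end{equation}
where $F=F(\rho)$.

Write $a=e^{m+t}$ and $b=e^{m-t}$, so that $0\le t\le-m$. For fixed $t$, the value $K_\rho$ decreases strictly in $m$, from $1$ to its value at $a=1$. The latter increases from $0$ to $1$ with $t$. Hence the set $\{K_\rho=C\}$ is a smooth graph $m=m_\rho(t)$, $0\le t\le T_\rho$. It starts at the BEC, where $m_\rho(0)=\ln\varepsilon$, and ends at a Z-channel, where $m_\rho(T_\rho)=-T_\rho$. By \eqref{eq:grad}, its slope $r=m_\rho'(t)\in(-1,1)$ satisfies
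\begin{equation}\label{eq:r}
\frac{1+r}{1-r}=\frac{\eta_\rho(\bar w)}{\eta_\rho(w)} .
\end{equation}

Let $\ev_\gamma(d)$ and $\od_\gamma(d)$ be the even and odd parts of $(1+d)^\gamma$, and put
\begin{equation}
P(d)=\frac{\ev_\beta(d)-1}{\rho},\qquad Q(d)=\frac{\od_\beta(d)-\beta d}{\rho},
\end{equation}
so that $P(1)=\lambda$ and $Q(1)=\lambda-1$. Set $d_1=\bar w-w$, $d_2=\bar p-p$, $N_1=\lambda$ and $N_2=\varepsilon\lambda$. On the level curve, $2^\rho F=1+\rho N_2$. Taking sums and differences in \eqref{eq:r} and \eqref{eq:opt}, and using the definition of $w$, we find
\begin{equation}\label{eq:key}
r=\frac{(N_i-1)d_i-Q(d_i)}{N_i-P(d_i)}\quad(i=1,2),\qquad t=\beta(\artanh d_2-\artanh d_1).
\end{equation}
Both denominators are positive multiples of $\eta_\rho(w)+\eta_\rho(\bar w)$. By continuity, all of this holds at $\rho=0$ too.

As $t\downarrow0$, we have $d_i\to0$. If $N_1,N_2\ne1$, then $d_i/r\to N_i/(N_i-1)$, and so
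\begin{equation}
m_\rho'(t)/t\to J_\rho(\varepsilon)/C .
\end{equation}
Note that $J_0(\varepsilon)>0$. If $J_\rho(\varepsilon)>J_0(\varepsilon)$, we get $m_\rho(t)>m_0(t)$ for small $t>0$. The AEC at $(t,m_0(t))$ then has capacity $C$ and $K_\rho>C$. This proves the second assertion of the lemma.

For the first assertion, define
\begin{equation}
k=\frac{\ell}{1-\ell}=2.2588\ldots,\qquad v=\frac1{1-\varepsilon\ell},\qquad s=v-1\in(0,k),
\end{equation}
so that $J_0(\varepsilon)=1/(kv)$ and $k-s=Ckv$. We separate the two level curves by means of
\begin{equation}
\Theta(r)=\frac{(k-s)\,r}{\bigl(1-\frac{17}{16}vr^2\bigr)^2},\qquad r\ge0,
\end{equation}
with $\Theta(r)=\infty$ when $\frac{17}{16}vr^2\ge1$. The next two subsections show that, for $t>0$,
\begin{align}
&m_0'(t)>0\quad\text{and}\quad t<\Theta(m_0'(t)),\label{eq:A}\\
&m_\rho'(t)\le0\quad\text{or}\quad t\ge\Theta(m_\rho'(t)),\label{eq:B}
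\end{align}
where \eqref{eq:B} assumes $\rho\ge2.6$ and $J_\rho(\varepsilon)\le J_0(\varepsilon)$. Since $\Theta$ is increasing, these give $m_\rho'<m_0'$, and hence $m_\rho<m_0$, for $0<t\le\min\{T_0,T_\rho\}$. As $m_0(t)\le-t$, this forces $T_\rho>T_0$. Thus $K_\rho<C$ at every point $(t,m_0(t))$ with $t>0$, as required.

\subsection{Proof of \eqref{eq:A}}

Let $\rho=0$. For $|\delta|<1$ we write $x=\delta^2$ and $\zeta=\artanh\delta$. Then
\begin{equation}
P(\delta)=\sum_{j\ge1}\frac{x^j}{2j(2j-1)},\qquad\tilde Q(\delta)\triangleq-Q(\delta)=\delta\sum_{j\ge1}\frac{x^j}{2j(2j+1)} .
\end{equation}
With $\delta_i=-d_i$, Eq.~\eqref{eq:key} becomes
\begin{equation}\label{eq:key0}
r=\frac{(1-N_i)\delta_i-\tilde Q(\delta_i)}{N_i-P(\delta_i)},\qquad t=\zeta_1-\zeta_2,\qquad N_1=\ell,\quad N_2=\varepsilon\ell .
\end{equation}
Let $r_1(\delta)$ be this fraction for $i=1$. It is increasing in $\delta$, by \eqref{eq:r} and the fact that $\ln(1/w)/(1-w)$ is decreasing. The numerators in \eqref{eq:key0} have the sign of $\delta_i$, so $r$, $\delta_1$ and $\delta_2$ have the same sign. Also $r_1(|\delta_1|)=|r|\ge r_1(|\delta_2|)$, so $|\delta_1|\ge|\delta_2|$. As $t>0$, we conclude that $r>0$ and $0<\delta_2<\delta_1$. In particular, $m_0$ is increasing and
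\begin{equation}\label{eq:tmax}
t\le-m_0(t)\le\ln(1/\varepsilon).
\end{equation}

We next show that, for $0<\delta\le\delta_1$,
\begin{equation}\label{eq:ratio}
\delta/r\le\delta/r_1(\delta)\le k-0.4x .
\end{equation}
The second inequality is equivalent to $P-k\tilde Q/\delta-0.4x(1-\ell-\tilde Q/\delta)\ge0$. The left side is a power series in $x$ which vanishes at $0$ and $1$. The coefficient of $x$ is $\frac12-\frac k6-0.4(1-\ell)>0$. For $j\ge2$, the coefficient of $x^j$ has the sign of $\frac{2j+1}{2j-1}\bigl(1+\frac{0.4j}{j-1}\bigr)-k$, which is positive for $j=2$ and negative for $j\ge3$. The series is thus at least $x^2$ times its value at $1$, which proves \eqref{eq:ratio}.

Let $G(\delta)=r(1-P(\delta))+\tilde Q(\delta)>0$ and $\nu(\delta)=(\delta+r)/G(\delta)-1$. By \eqref{eq:key0}, $\nu(\delta_1)=k$ and $\nu(\delta_2)=s$. For $0<\delta\le\delta_1$, Eq.~\eqref{eq:ratio} gives
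\begin{equation}\label{eq:G0}
\frac Gr\le1-P+\frac{\tilde Q}{r_1}=(1-\ell)\Bigl(1+\frac\delta{r_1}\Bigr)\le1-0.122x,
\qquad\text{and so}\qquad\delta\le\nu(\delta)\,r .
\end{equation}

\emph{Case $s\le1$.} We first prove that
\begin{equation}\label{eq:zeta1}
\zeta_1\le kr+\frac{4r^3}{1-r^2}.
\end{equation}
Let $x=\delta_1^2$. By \eqref{eq:ratio},
\[
\frac{\zeta_1}r\le(k-0.4x)\sum_{j\ge0}\frac{x^j}{2j+1}\le k+\frac{0.36x}{1-x},\qquad
\frac{r^2}{1-r^2}\ge\frac x{(k-0.4x)^2-x}.
\]
For $x\le0.7$, Eq.~\eqref{eq:zeta1} follows from $0.36((k-0.4x)^2-x)\le4(1-x)$, which holds at $x=0$ and $x=0.7$, and in between by convexity. For $x>0.7$, Eq.~\eqref{eq:ratio} gives $r>0.4$. Since $w\ln(1/w)\le\bar w$, Eq.~\eqref{eq:r} gives $\frac{1+r}{1-r}\ge\ln(1/\bar w)\ge2\zeta_1$. It then suffices that $kr+(4-k)r^3-\frac12(1+r)^2\ge0$. This expression is positive at $r=0.4$ and increasing on $[0,1]$.

To bound $\zeta_2$, note that $G(\delta)\ge r-\frac12r\delta^2+\frac16\delta^3-r\delta^4/(12(1-\delta^2))$. The right side decreases on $[0,r]$, and $\delta_2\le sr$ by \eqref{eq:G0}. Hence $G(\delta_2)\ge r-\frac16s^2(3-s)r^3/(1-r^2)$. Using $(1+s)(3-s)\le4$, we obtain
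\begin{equation}
\zeta_2\ge\delta_2=(1+s)G(\delta_2)-r\ge sr-\frac{2s^2}3\,\frac{r^3}{1-r^2}.
\end{equation}
The inequality $4+\frac23s^2\le2(1+s)(k-s)$ holds at $s=0$ and $s=1$, and in between by convexity. Therefore
\begin{equation}
t\le(k-s)\,r\Bigl(1+\frac{2vr^2}{1-r^2}\Bigr)<\Theta(r).
\end{equation}

\emph{Case $s>1$.} The quantity $\ln(1/\varepsilon)=\ln(\ell(1+1/s))$ is convex in $s$, vanishes at $s=k$, and is less than $0.26(k-1)$ at $s=1$. So \eqref{eq:tmax} gives $t\le0.26(k-s)$. Since $v>2$, we have $\Theta(0.215)>0.264(k-s)$. We may thus assume $r<0.215$, so that $x\le k^2r^2<0.24$ for $\delta\le\delta_1$.

Using $P'=\zeta$ and $\tilde Q'=-\frac12\ln(1-x)$, we compute
\begin{equation}
r\frac{d\nu}{d\zeta}=\frac{1-x}{(G/r)^2}\Bigl(1+r\zeta-\frac{\zeta-\delta}r\Bigr).
\end{equation}
As $r\ge\delta/k$, the last factor is at least
\[
1-\sum_{j\ge1}\Bigl(\frac k{2j+1}-\frac1{k(2j-1)}\Bigr)x^j\ge1-\frac{0.311x}{1-x}.
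\]
Together with \eqref{eq:G0}, this gives
\begin{equation}
r\frac{d\nu}{d\zeta}\ge(1-1.311x)(1+0.244x)\ge1-1.15x\ge1-1.15\nu^2r^2 .
\end{equation}
In particular, $\nu$ increases from $s$ to $k$ on $[\delta_2,\delta_1]$. Integrating, and using $y\le\sinh y$ for a difference $y$ of two values of $\artanh$, we get
\begin{equation}
t\le\int_s^k\frac{r\,d\nu}{1-1.15\nu^2r^2}\le\frac{(k-s)\,r}{\sqrt{(1-1.15k^2r^2)(1-1.15s^2r^2)}}\le(k-s)\,r\,e^{0.675(k^2+s^2)r^2}.
\end{equation}
The last step uses $1.15k^2r^2<0.272$ and $-\ln(1-y)\le1.17y$ on $[0,0.272]$. Finally, $0.675(k^2+s^2)<\frac{17}8(1+s)$ at $s=1$ and $s=k$, and in between by convexity. Since $e^{2y}\le(1-y)^{-2}$ on $[0,1)$, we conclude that $t<\Theta(r)$.

\subsection{Proof of \eqref{eq:B}}

Let $\rho\ge2.6$, $t>0$ and $r=m_\rho'(t)>0$. The ratio $\eta_\rho(w)/(w\bar w)$ is proportional to $(1-w^\rho)/(1-w)$, which is increasing. So \eqref{eq:r} and \eqref{eq:key} give $0<d_1<d_2$. In this subsection, let
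\begin{equation}\label{eq:Gd}
G(d)=r(1-P(d))+Q(d),\qquad\text{so that}\qquad G(d_i)=(N_i-1)(d_i-r).
\end{equation}
We also put $\gamma=\rho-2$, $u_1=1/(\lambda-1)$ and $\sigma=1+u_1$.

\emph{Step 1: $d_1<2p_*-1$.} Let $X=F^{-1/\rho}p$ and $Y=F^{-1/\rho}\bar p$, so that $X<Y$. By \eqref{eq:opt},
\[
\eta_\rho(X)=\kappa\,\eta_\rho(w),\qquad\eta_\rho(Y)=\kappa\,\eta_\rho(\bar w),\qquad\kappa=a(X/w)^\beta=b(Y/\bar w)^\beta .
\]
Hence $X^{-\rho}-1=a(w^{-\rho}-1)$, which gives $w\le X<1$. In the same way, $\bar w<Y<1$. Since $r>0$, we have $\eta_\rho(X)<\eta_\rho(Y)$, so $X<p_*$. Then $w\le X<p_*$ gives $\kappa\ge1$. Now $\eta_\rho(Y)\ge\eta_\rho(\bar w)$ and $Y>\bar w$ imply $\bar w<p_*$, as claimed.

The point $p_*$ increases with $\rho$, so $d_1<2\cdot5^{-1/4}-1<0.34$ for $\rho\le4$. For $\rho\ge4$ we have $\ln\beta\ge2\rho/\beta$, so $1/p_*\ge1+2/\beta$ and $d_1<(\rho-1)/(\rho+3)$.

\emph{Step 2: $d_1\ge\sigma r$, or equivalently $G(d_1)\ge r$.} By \eqref{eq:key}, it suffices that $H(d)=\lambda Q(d)-(\lambda-1)dP(d)$ be non-negative on $[0,1]$. We have $H(0)=H'(0)=H''(0)=H(1)=0$ and
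\begin{equation}
H'''(d)=\beta\ev_\gamma(d)\bigl[\lambda(\rho-1)-3(\lambda-1)-(\lambda-1)(\rho+2)\,d\tanh(\gamma\artanh d)\bigr].
\end{equation}
The bracket is decreasing, so once $H'''$ is negative it stays negative. By integration from $0$, the same is true of $H''$, $H'$ and $H$. Since $H(1)=0$, the function $H$ is never negative.

\emph{Step 3: $G'(d_1)\ge\frac12\beta\sigma r^2$.} We have $G'(0)=0$, $G''(0)=-\beta r$ and $G'''=\beta(\rho-1)\varphi$, where
\[
\varphi(\tau)=\tfrac12(1-r)(1+\tau)^\gamma+\tfrac12(1+r)(1-\tau)^\gamma .
\]
By Taylor's formula,
\begin{equation}
G'(d_1)=\beta d_1\bigl(\tfrac12(\rho-1)d_1y-r\bigr),\qquad y=\frac2{d_1^2}\int_0^{d_1}(d_1-\tau)\varphi(\tau)\,d\tau .
\end{equation}
In view of Step 2, it suffices to prove $ny\ge3$, where $n=(\rho-1)\sigma$. The function $1/\lambda=\chi(\rho\ell/2)/\ell-\rho/2$ is convex in $\rho$ and equals $1$ at $\rho=1$. Hence $1/n=(1-1/\lambda)/(\rho-1)$ is decreasing. Evaluating at $\rho=2.6$ and $\rho=4$ gives $n>3.28$ for $\rho\ge2.6$ and $n>4$ for $\rho\ge4$.

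For $\rho\le4$, we use $(1+\tau)^\gamma\ge1+\gamma\tau-(1-\gamma)_+\tau^2$ for $\tau>-1$. This is Bernoulli's inequality, applied to $(1+\tau)^{\gamma-1}$ when $\gamma<1$. As $r\le d_1<0.34$, it gives
\[
y\ge1-\tfrac13\gamma rd_1-\tfrac16(1-\gamma)_+d_1^2\ge1-\tfrac23d_1^2>0.92,
\]
and so $ny>3$.

For $\rho\ge4$, apply H\"older's inequality to $1=\frac12(1+\tau)+\frac12(1-\tau)$. It shows that $\varphi(\tau)$ is at least the power mean of order $-1/(\gamma-1)\ge-1$ of $1-r$ and $1+r$. Hence $y\ge1-r^2\ge1-d_1^2$. If $\rho\le5$, then $d_1<\frac12$ and $ny>3$. If $\rho\ge5$, then $ny\ge(\rho-1)(1-d_1^2)\ge8(\rho^2-1)/(\rho+3)^2\ge3$.

\emph{Step 4: $\sigma+kv/\beta\ge v$.} Substituting $\varepsilon=(1-1/v)/\ell$ in the hypothesis $J_\rho(\varepsilon)\le1/(kv)$ gives
\begin{equation}
v\le\sigma\,\frac{1+k+\beta u_1}{1+k+u_1}.
\end{equation}
It therefore suffices that $(\beta-k)(1+k+\beta u_1)\le\beta(1+k+u_1)$, that is,
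\begin{equation}
\beta u_1(\rho-k)=\frac{\rho(\rho+1)(\rho-k)}{2^\rho-1-\rho}\le k(1+k).
\end{equation}
By Taylor's formula, $2^\rho-1-\rho$ is at least $\frac12\rho(\rho-1)$ for $\rho\ge2$ and at least $\frac16(\rho^3-\rho)$ for $\rho\ge3$. The left side is thus at most $4$ for $\rho\le3$ and at most $6$ for $\rho\ge3$, while $k(1+k)>7$.

\emph{Step 5: conclusion.} For $d\ge r$,
\[
G''(d)=\beta\ev_{\rho-1}(d)\bigl(\tanh((\rho-1)\artanh d)-r\bigr)>0 .
\]
Steps 2 and 3 then give $G(d_2)\ge G(d_1)+\frac12\beta\sigma r^2(d_2-d_1)\ge r$. By \eqref{eq:Gd}, $N_2>1$, so $u_2=1/(N_2-1)$ exceeds $u_1$. Moreover, $J=J_\rho(\varepsilon)$ is positive, and
\[
\beta\sigma u_2=1/J\ge kv,\qquad\beta(u_2-u_1)=C/J\ge k-s .
\]
Subtracting the equations $d_i=r+u_iG(d_i)$, we find
\begin{equation}
d_2-d_1\ge(u_2-u_1)r+\tfrac12kvr^2(d_2-d_1).
\end{equation}
Since $k>\frac94$, this shows that $\frac98vr^2<1$ and $\beta(d_2-d_1)\ge(k-s)r/(1-\frac98vr^2)$. By Steps 2 and 4, we also have
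\[
d_1d_2\ge\sigma(1+u_2)r^2\ge(\sigma+kv/\beta)r^2\ge vr^2 .
\]
Using $y\ge\tanh y$ for $y\ge0$ in \eqref{eq:key}, and then the inequality of arithmetic and geometric means, we obtain
\begin{equation}
t\ge\frac{\beta(d_2-d_1)}{1-d_1d_2}\ge\frac{(k-s)\,r}{(1-\frac98vr^2)(1-vr^2)}\ge\Theta(r).
\end{equation}

\section{Proof of Statement 3) of Theorem \ref{th:main}}\label{app:Z}

Write $F_\rho(a,b)$ for the value of $F(\rho)$ at the AEC with parameters $(a,b)$, and let $\rho>1$. In \eqref{eq:Fab}, $M^\beta$ is a power mean of order $\alpha<1$. So $F_\rho$ is a minimum of concave functions of $(a,b)$, and is concave. For $b\le a$, we have $b\le M^\beta\le b+p$. The choice $p=\rho^{-1/2}$ then shows that $F_\rho(a,b)\to b$ uniformly on $\{b\le a\}$ as $\rho\to\infty$.

Along the arc $m=m_0(t)$, the parameter $b$ decreases strictly, because $m_0'<1$. For large $\rho$, every minimizer of $F_\rho$ on the arc therefore has $t\ge T_0/2$. On this part of the arc, $b$, $a-b$ and $1-m_0'$ are bounded away from zero. By \eqref{eq:grad} and concavity, we have uniformly there
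\begin{equation}
0\le\partial_aF_\rho\le\frac{F_\rho(a,b)-F_\rho(b,b)}{a-b}\to0,\qquad
\partial_bF_\rho\ge\frac{F_\rho(a,a)-F_\rho(a,b)}{a-b}\to1 .
\end{equation}
The derivative along the arc, $(1+m_0')\,a\,\partial_aF_\rho-(1-m_0')\,b\,\partial_bF_\rho$, is thus negative on $[T_0/2,T_0]$ for large $\rho$. The minimum is attained at $t=T_0$, which is the Z-channel.

\end{document}
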